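# A Short Proof of the Convergence Rate of CE-LSGD in Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Patel, Wang, Woodworth, Bullins and Srebro, which gives the convergence rate of their algorithm CE-LSGD for distributed non-convex optimization with intermittent communication. We prove this rate, for the same algorithm, in about a page. The proof writes the error of every local update as one exact identity and cancels its total against a term of the descent inequality. It needs no client-drift recursion and no Lyapunov function. The same argument covers stochastic and exact oracles under full and partial participation, and it removes the side condition on the number of rounds.

## 1 Introduction

Suppose that $M$ machines with smooth non-convex objectives $F_1,\dots,F_M$ cooperate to solve

$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^M F_m(x).\tag{1.1}$$

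They communicate for $R$ rounds, and each makes about $K$ oracle calls per round. Patel et al. [1] (see also [2]) proposed CE-LSGD for this problem. It runs the STORM estimator [3] on the server and the SARAH estimator [4] on one client. Their main theorem [1, Theorem 3.1, stated in full as Theorem C.1] shows that it beats centralized methods when the Hessians of the machines are similar.

The proof in [1] has two nested levels, like the analysis of its closest predecessor, BVR-L-SGD [5]. At each level the estimation error is bounded by norms of *true gradients*. But the error comes from the movement of the iterates, and the movement depends on the error, so several coupled inequalities have to be solved.

Other analyses treat related methods. On one machine there is a single level, and short proofs are known [6, 7, 8]. SPAM [9] and the composite method of Jiang et al. [10] use exact client gradients and regularized local subproblems. The methods in [11, 12] use other stochastic local updates and have different noise terms. None of these results implies the theorem of [1], and we know of no simpler proof of it than the original. Does a two-level algorithm need a two-level proof? We show that it does not.

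| Part of the argument | Proof in [1] | This paper |
|---|---|---|
| Client drift | Recursion with factor $1+1/K$, their (C.1) | Cauchy–Schwarz |
| Local and server errors | Two more recursive inequalities, their (C.2), (C.8) | One identity |
| Closing the estimates | Four absorption steps, their (C.3), (C.5), (C.12), (C.13) | One cancellation |
| Partial participation | Server analysis repeated, their Appendix D | Substitution of noise parameters |

*Table 1: Structure of the two proofs.*

Our contributions are the following.

- We give a **short, self-contained proof** of the main theorem of [1] (Appendix A).
- We drop its condition $\Delta L/R\preceq\sigma^2/\sqrt{MK}$ by capping the momentum parameter at one.
- We derive the complexity and partial participation guarantees of [1] from the same inequality.

The tools are not ours. The descent inequality is Lemma 2 of the PAGE paper [6], and using its spare term to pay for estimation error is the method of [6, 7, 10]. Orthogonality of the noise increments comes from SARAH and SPIDER [4, 13], and the server's error recursion from [3]. Bounding the bias of a corrected local gradient by its distance from the last synchronization point appears in [5, 14]. What we add is that both levels of CE-LSGD fit into the single identity (3.1), after which a one-level argument suffices. No result from these papers is used without proof.

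**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The symbol $\preceq$ hides numerical constants. In parameter choices, a fraction with denominator zero equals $+\infty$.

## 2 The Setting and the Noise Model

We work with the problem class and oracles of [1]. Throughout, $L,\Delta>0$ and $x_0=0$.

**Definition 1.** *We write $\{F_m\}\in\mathcal F^2_M(L,\Delta,\tau)$ if each $F_m$ is twice differentiable with $L$-Lipschitz gradient, $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $m$ and $x$, and $F(0)-\inf F\le\Delta$.*

We may take $\tau\le2L$. By the mean value inequality, the map $h_m:=\nabla F_m-\nabla F$ is $\tau$-Lipschitz.

**Definition 2.** *The oracle of machine $m$ draws an independent seed $z$ and evaluates a map $g_m(\cdot;z)$ at two given points. For all $x,y$,*

$$\mathbb Eg_m(x;z)=\nabla F_m(x),\qquad \mathbb E\|g_m(x;z)-\nabla F_m(x)\|^2\le\sigma^2,$$

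$$\mathbb E\|g_m(x;z)-g_m(y;z)\|^2\le L^2\|x-y\|^2.$$

*The oracle is exact if $g_m(\cdot;z)=\nabla F_m$.*

One notion describes all the sampling errors we will meet.

**Definition 3.** *A random map $n:\mathbb R^d\to\mathbb R^d$ is an $(s,\lambda)$-noise if, for all $x,y$,*

$$\mathbb En(x)=0,\qquad\mathbb E\|n(x)\|^2\le s^2,\qquad\mathbb E\|n(x)-n(y)\|^2\le\lambda^2\|x-y\|^2.$$

A variance is at most a second moment. So the oracle error $g_m(\cdot;z)-\nabla F_m$ is a $(\sigma,\ell)$-noise with $\ell=L$, and for exact oracles we take $\sigma=\ell=0$. An average of $B$ independent $(s,\lambda)$-noises is an $(s/\sqrt B,\lambda/\sqrt B)$-noise.

## 3 The Algorithm and Its Convergence Rate

Algorithm 1 is [1, Algorithm 1] with the inputs $T=K$ and $b=1$ used in the main theorem. We number the local steps from zero.

> **Algorithm 1** CE-LSGD [1]
>
> **Input:** $R$, $K$, step size $\eta$, momentum $\beta\in(0,1]$, initial batch size $b_0$. Put $(B_0,Q_0)=(b_0,1)$, and $B_r=Q_r=K$ for $r\ge1$.
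>
> **For** $r=0,\dots,R-1$:
>
> 1. Let $\hat g_r$ be the average of $g_m(\cdot;z)$ over all $M$ machines and $B_r$ fresh seeds per machine.
> 2. The server sets $v_0=\hat g_0(x_0)$ if $r=0$, and otherwise $v_r=\hat g_r(x_r)+(1-\beta)(v_{r-1}-\hat g_r(x_{r-1}))$.
> 3. A uniformly random machine $m_r$ sets $w_{r,0}=x_r$ and $u_{r,0}=v_r$. For $k=0,\dots,Q_r-1$:
>    - if $k\ge1$, it draws a fresh seed $z_{r,k}$ and sets $u_{r,k}=u_{r,k-1}+g_{m_r}(w_{r,k};z_{r,k})-g_{m_r}(w_{r,k-1};z_{r,k})$;
>    - it sets $w_{r,k+1}=w_{r,k}-\eta u_{r,k}$.
> 4. The server sets $x_{r+1}=w_{r,Q_r}$.
>
> **Output:** $\tilde x=w_{r,k}$, with $(r,k)$ uniform among the pairs $0\le r<R$, $0\le k<Q_r$.

Our analysis rests on the following identity, in which the $\xi$'s are mutually orthogonal noise increments:

$$u_{r,k}-\nabla F(w_{r,k})=\underbrace{h_{m_r}(w_{r,k})-h_{m_r}(x_r)}_{\text{heterogeneity}}+\underbrace{\sum_{j=1}^k\xi_{r,j}}_{\text{local noise}}+\underbrace{\sum_{i=0}^r(1-\beta)^{r-i}\xi_i}_{\text{server noise}}.\tag{3.1}$$

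Apart from a variance floor, each term is controlled by the steps already taken. The descent inequality has the squared lengths of those steps to spare, and this gives the theorem.

**Theorem 3.1.** *Let $\{F_m\}\in\mathcal F_M^2(L,\Delta,\tau)$ and $R\ge2$.*

*(a) With stochastic oracles, fix a numerical constant $c\in(0,1/4]$ and run Algorithm 1 with $b_0=KR$,*

$$\beta=\min\left\{1,\max\left\{\frac1R,\frac{(\Delta L)^{2/3}(MK)^{1/3}}{\sigma^{4/3}R^{2/3}}\right\}\right\},\qquad \eta=c\min\left\{\frac1L,\frac1{K\tau},\frac1{L\sqrt K},\frac{\sqrt{\beta M}}{L\sqrt K}\right\}.$$

*Then*

$$\mathbb E\|\nabla F(\tilde x)\|^2\preceq\frac{\Delta\tau}R+\frac{\Delta L}{R\sqrt K}+\frac{\sigma^2}{MKR}+\left(\frac{\sigma\Delta L}{MKR}\right)^{2/3}.$$

*(b) With exact oracles, fix a numerical constant $c\in(0,1]$ and run Algorithm 1 with $\beta=1$ and $\eta=c\min\{1/L,1/(K\tau)\}$. Then*

$$\mathbb E\|\nabla F(\tilde x)\|^2\preceq\frac{\Delta\tau}R+\frac{\Delta L}{KR}.$$

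When $\Delta L/R\le\sigma^2/\sqrt{MK}$, the cap on $\beta$ is inactive and these are the parameters of [1, Theorem C.1]. Part (b) is stated there with $c=1$, although the proof needs a small constant. Our main argument handles $c\le1/4$, and a short supplement (Appendix A.1) reaches $c=1$.

**Remark.** We read the statement in [1] with three conventions. Appendix C shows that it would be false without any one of them.

1. We take $R\ge2$, since round zero contributes only $x_0$ to the output.
2. The step size in (a) includes the entry $1/(L\sqrt K)$. This entry appears in their Theorem C.1 but not in their abbreviated Theorem 3.1.
3. Smoothness of the oracle holds in mean square. This is what their proof uses, although their definition is printed without the squares.

### 3.1 Communication and Oracle Complexity

The same analysis gives the complexity statement that accompanies the rate in [1, Theorem C.1].

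**Corollary 3.2.** *Let $\{F_m\}\in\mathcal F_M^2(L,\Delta,\tau)$ and $0<\epsilon\le\Delta\tau$. Suppose that $\epsilon\sigma^2\le(\Delta L)^2$ and $M\sqrt\epsilon\le\min\{\sigma\tau/L,\ \sigma,\ \sigma^3/(L\Delta)\}$. With suitable parameters, Algorithm 1 attains $\mathbb E\|\nabla F(\tilde x)\|^2\preceq\epsilon$ using $\preceq\Delta\tau/\epsilon$ rounds and $\preceq\sigma\Delta L/\epsilon^{3/2}$ oracle calls.*

### 3.2 Partial Participation

Now let $F=\mathbb E_{m\sim\mathcal P}F_m$ for a distribution $\mathcal P$ over machines. Assume the conditions of Definition 1 on the support of $\mathcal P$, and assume $\mathbb E_{m\sim\mathcal P}\|h_m(x)\|^2\le\zeta^2$ for all $x$.

Algorithm 2 of [1] changes only the sampling. Step 1 uses $M$ fresh independent draws from $\mathcal P$ (or $M_0$ draws when $r=0$), and $m_r$ is a further independent draw.

**Theorem 3.3.** *Let $R\ge2$ and fix $c\in(0,1/8]$. Run this variant with $b_0=K$, $M_0=MR$,*

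$$\beta=\min\left\{1,\max\left\{\frac1R,\left(\frac{\Delta(\tau+\ell/\sqrt K)\sqrt M}{R(\zeta^2+\sigma^2/K)}\right)^{2/3}\right\}\right\},$$

$$\eta=c\min\left\{\frac1L,\frac1{K\tau},\frac1{\ell\sqrt K},\frac{\sqrt{\beta M}}{\ell\sqrt K},\frac{\sqrt{\beta M}}{K\tau}\right\}.$$

*Then*

$$\mathbb E\|\nabla F(\tilde x)\|^2\preceq\frac\Delta R\left(\tau+\frac LK+\frac\ell{\sqrt K}\right)+\frac{\zeta^2+\sigma^2/K}{MR}+\left(\frac{\Delta(\tau+\ell/\sqrt K)(\zeta+\sigma/\sqrt K)}{MR}\right)^{2/3}.$$

Taking $\ell=L$ and expanding the product gives the rate of [1, Theorem 3.3(a)]. Taking $\ell=\sigma=0$ gives that of part (b).

## 4 Discussion and Open Problems

The proof explains each restriction on the step size. Descent requires $\eta\preceq1/L$, and the three terms of (3.1) account, in order, for the other three entries in Theorem 3.1(a). The proof never uses the distribution of $m_r$, so this machine may be chosen by any rule that depends only on the past.

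We have not revisited the lower bounds of [1]. Our rate keeps their factor $\sqrt K$ gap between the stochastic upper and lower bounds. The gap enters through the local noise in (3.1), and our argument does not decide whether another algorithm can avoid it.

## A Proof of Theorem 3.1

We first prove a bound for general parameters. Write $n_r:=\hat g_r-\nabla F$ for the server's sampling error and $n_{r,k}:=g_{m_r}(\cdot;z_{r,k})-\nabla F_{m_r}$ for the local one.

**Theorem A.1.** *Suppose that, conditionally on all earlier draws, $n_0$ is an $(s_0,\lambda_0)$-noise for some $\lambda_0$, each later $n_r$ is an $(s,\lambda)$-noise, and each $n_{r,k}$ is a $(\sigma,\ell)$-noise. Let $R\ge2$, $\beta\in(0,1]$, and*

$$0<\eta\le\frac1{4\Lambda},\qquad\Lambda:=\max\left\{L,\ K\tau,\ \ell\sqrt K,\ \frac{K\lambda}{\sqrt\beta}\right\}.$$

*Then*

$$\mathbb E\|\nabla F(\tilde x)\|^2\le\frac{4\Delta}{\eta KR}+\frac{4s_0^2}{\beta R}+8\beta s^2.\tag{A.1}$$

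*Proof.* With sums over $0\le r<R$ and $0\le k<Q_r$, define

$$G=\sum_{r,k}\mathbb E\|\nabla F(w_{r,k})\|^2,\qquad D=\sum_{r,k}\mathbb E\|u_{r,k}-\nabla F(w_{r,k})\|^2,$$

$$V_r=\sum_k\mathbb E\|u_{r,k}\|^2,\qquad V=\sum_rV_r.$$

These are finite by induction over the steps, since the gradients are Lipschitz and the noises have bounded variance.

**Descent.** Smoothness gives $F(w-\eta u)\le F(w)-\eta\langle\nabla F(w),u\rangle+\frac{L\eta^2}2\|u\|^2$. Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we rewrite this as

$$\|\nabla F(w)\|^2+(1-\eta L)\|u\|^2\le\frac2\eta\big(F(w)-F(w-\eta u)\big)+\|u-\nabla F(w)\|^2.$$

Each round starts where the previous one ended, so the function values telescope over the whole run:

$$G+(1-\eta L)V\le\frac{2\Delta}\eta+D.\tag{A.2}$$

**The identity.** Put $\xi_0=n_0(x_0)$, and for $i,j\ge1$ put

$$\xi_i=\beta n_i(x_i)+(1-\beta)\big(n_i(x_i)-n_i(x_{i-1})\big),\qquad \xi_{r,j}=n_{r,j}(w_{r,j})-n_{r,j}(w_{r,j-1}).$$

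The server update reads $v_0-\nabla F(x_0)=\xi_0$ and

$$v_r-\nabla F(x_r)=(1-\beta)\big(v_{r-1}-\nabla F(x_{r-1})\big)+\xi_r.$$

The local updates telescope to

$$u_{r,k}=v_r+\nabla F_{m_r}(w_{r,k})-\nabla F_{m_r}(x_r)+\sum_{j=1}^k\xi_{r,j}.$$

Together these give (3.1). Every noise is evaluated at points determined before it is drawn. Hence each $\xi$ has conditional mean zero given the earlier draws, and all the $\xi$'s are pairwise orthogonal in $L^2$.

**The cancellation.** By Cauchy–Schwarz, $\mathbb E\|w_{r,k}-x_r\|^2\le\eta^2KV_r$ for every $k\le Q_r$. This includes the endpoint $x_{r+1}$. Definition 3 then gives $\mathbb E\|\xi_0\|^2\le s_0^2$ and

$$\sum_j\mathbb E\|\xi_{r,j}\|^2\le\ell^2\eta^2V_r,\qquad\mathbb E\|\xi_i\|^2\le2\beta^2s^2+2\lambda^2\eta^2KV_{i-1}\quad(i\ge1).$$

In (3.1), separate the heterogeneity term from the noise by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Since $h_{m_r}$ is $\tau$-Lipschitz and the $\xi$'s are orthogonal,

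$$\mathbb E\|u_{r,k}-\nabla F(w_{r,k})\|^2\le2\eta^2(K\tau^2+\ell^2)V_r+2\sum_{i=0}^r(1-\beta)^{2(r-i)}\mathbb E\|\xi_i\|^2.$$

Sum over the at most $K$ values of $k$, and then over $r$ using $\sum_{t\ge0}(1-\beta)^{2t}\le1/\beta$:

$$D\le2\eta^2\left(K^2\tau^2+K\ell^2+\frac{2K^2\lambda^2}\beta\right)V+\frac{2Ks_0^2}\beta+4KR\beta s^2.$$

The coefficient of $V$ is at most $8\eta^2\Lambda^2\le\frac12\le1-\eta L$. So $V$ cancels in (A.2), leaving

$$G\le\frac{2\Delta}\eta+\frac{2Ks_0^2}\beta+4KR\beta s^2.$$

The output is uniform over $1+(R-1)K\ge KR/2$ indices, which proves (A.1). ∎

*Proof of Theorem 3.1.* Suppose that $s_0^2=s^2/R$, that $c/\Lambda\le\eta\le1/(4\Lambda)$, and that

$$\beta=\min\{1,\max\{1/R,\beta_*\}\},\qquad\beta_*:=\left(\frac{\Delta\lambda}{Rs^2}\right)^{2/3}.$$

Let $P=(\Delta\lambda s/R)^{2/3}$. Since $1/R\le\beta\le1/R+\beta_*$ and $\beta\ge\min\{1,\beta_*\}$, we have

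$$\frac{s_0^2}{\beta R}\le\frac{s^2}R,\qquad\beta s^2\le\frac{s^2}R+P,\qquad\frac{\Delta\lambda}{R\sqrt\beta}\le\frac{\Delta\lambda}R+P.$$

These also hold when $s=0$ or $\lambda=0$. Bounding $\Lambda$ by the sum of its entries, we get from (A.1)

$$\mathbb E\|\nabla F(\tilde x)\|^2\preceq\frac\Delta R\left(\frac LK+\tau+\frac\ell{\sqrt K}+\lambda\right)+\frac{s^2}R+\left(\frac{\Delta\lambda s}R\right)^{2/3}.\tag{A.3}$$

In Algorithm 1, $n_r$ is an average of $MB_r$ independent $(\sigma,\ell)$-noises. Thus $s=\sigma/\sqrt{MK}$ and $\lambda=\ell/\sqrt{MK}$, and $b_0=KR$ gives $s_0^2=s^2/R$.

With $\ell=L$, the above $\beta$ and $\eta=c/\Lambda$ are the parameters of part (a), and (A.3) gives its bound. With $\ell=\sigma=0$ we get part (b) for $c\le1/4$. Larger $c$ is treated next. ∎

If every oracle call is replaced by an average of $b$ calls, then $\sigma$ and $\ell$ are divided by $\sqrt b$. In that case (A.3) gives the mini-batch rate of [1, Theorems C.1 and C.3].

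### A.1 Exact Oracles with the Constant $c=1$

Assume exact oracles, $\eta L\le1$ and $\eta K\tau\le1$. Only the first term of (3.1) remains, so $D\le\eta^2K^2\tau^2V\le V$. If $K=1$, then $D=0$ and (A.2) already proves (b). Let $K\ge2$.

Fix a round $r$ and drop this index from $w$, $u$ and $Q$. The local steps are gradient descent on the $(1/\eta)$-smooth function $\phi(w)=F_{m_r}(w)-\langle h_{m_r}(x_r),w\rangle$. Put $p=\nabla\phi(w_{k+1})$ and $y=w_{k+1}+\frac\eta2p$. The quadratic lower bound at $w_{k+1}$ and the quadratic upper bound at $w_k$ give

$$\phi(w_{k+1})+\tfrac{3\eta}8\|p\|^2\le\phi(y)\le\phi(w_k)-\tfrac\eta2\|u_k\|^2+\tfrac\eta8\|p\|^2.$$

This is a known sharpening of the descent inequality (cf. [15]). Summing over $k$,

$$\phi(x_{r+1})-\phi(x_r)\le-\eta S_r,\qquad S_r:=\tfrac12\|u_0\|^2+\tfrac34\sum_{k=1}^{Q-1}\|u_k\|^2.$$

Weighted Cauchy–Schwarz gives

$$\|x_{r+1}-x_r\|^2\le\eta^2\big(2+\tfrac43(K-1)\big)S_r\le\tfrac53\eta^2KS_r.$$

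The function $F-\phi$ is $\tau$-smooth and its gradient vanishes at $x_r$. Hence

$$F(x_{r+1})-F(x_r)\le-\eta S_r+\tfrac\tau2\|x_{r+1}-x_r\|^2\le-\tfrac\eta6S_r.$$

It follows that $D\le V\le2\sum_r\mathbb ES_r\le12\Delta/\eta$, so $G\le14\Delta/\eta$ by (A.2). Therefore $\mathbb E\|\nabla F(\tilde x)\|^2\le28\Delta/(\eta KR)$, which is (b). ∎

## B Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* Following [1], take

$$K=\left\lceil\frac{\sigma L}{M\tau\sqrt\epsilon}\right\rceil,\qquad b_0=\left\lceil\frac{\sigma^3}{L\Delta M\sqrt\epsilon}\right\rceil,\qquad\beta=\frac{L\sqrt\epsilon}{\sigma\tau},\qquad R=\left\lceil\frac{2\Delta\tau}\epsilon\right\rceil.$$

The hypotheses give $\beta\le1$, $K\ge L^2/\tau^2$ and $\beta MK\ge L^2/\tau^2$. Hence $\Lambda=K\tau$, and we take $\eta=1/(4K\tau)$. With $s^2=\sigma^2/(MK)$ and $s_0^2=\sigma^2/(Mb_0)$, the three terms of (A.1) are at most $8\epsilon$, $2\epsilon$ and $8\epsilon$.

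Each quantity being rounded is at least $1/2$, so rounding costs only a constant factor. The number of oracle calls is at most

$$Mb_0+(M+1)KR\preceq\frac{\sigma^3}{L\Delta\sqrt\epsilon}+\frac{\sigma\Delta L}{\epsilon^{3/2}}\preceq\frac{\sigma\Delta L}{\epsilon^{3/2}}.\qquad∎$$

*Proof of Theorem 3.3.* A sampled machine $m$ contributes the error $h_m$ plus an average of $K$ oracle errors. The first part is a $(\zeta,\tau)$-noise. Given $m$, the second is a $(\sigma/\sqrt K,\ell/\sqrt K)$-noise, so the second moments of the two parts add. Averaging over the sampled machines, we may apply Theorem A.1 with

$$s^2=\frac{\zeta^2+\sigma^2/K}M,\qquad\lambda=\frac{\tau+\ell/\sqrt K}{\sqrt M},\qquad s_0^2=\frac{s^2}R.$$

The stated $\beta$ is the one used for (A.3), and the stated $\eta$ lies in $[c/\Lambda,2c/\Lambda]$. So (A.3) applies and gives the claim. ∎

## C Necessity of the Three Conventions

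This appendix is not used in the proofs. Let $d=1$ and $L=\Delta=1$. Give every machine the objective $F(x)=\frac\mu2(x-1)^2$ with $0<\mu\le1/4$, so that $\tau=0$.

**One round.** If $R=1$, the output is $x_0$ and $|F'(x_0)|^2=\mu^2$. The bound of Theorem 3.1(b) would tend to zero as $K\to\infty$.

For the other two conventions, let $R=2$, $K\ge3$ and $\eta\le1$. Use the oracle $g(x;z)=F'(x)+z[x]_H$, where $z$ is bounded with mean zero and $[x]_H$ is $x$ clipped to $[-H,H]$. The iterates are bounded in terms of $K$ and $\sup|z|$ alone, so we can fix $H$ such that clipping never occurs.

Take $M\ge2K$ so large that $\sigma^2:=\sqrt{MK}$ exceeds $H^2\mathbb Ez^2$. Then the variance bound and the side condition of [1] hold, and $\beta M\ge K$. The right side of Theorem 3.1(a) is at most a numerical constant.

The noise vanishes at zero, so $x_1=\eta\mu$ and $\mathbb Ev_1=F'(x_1)$. This gives $\mathbb Ev_1^2\ge\mu^2/2$. The local updates are $u_{1,k}=(1-\eta\mu-\eta z_{1,k})u_{1,k-1}$. The gradients at $w_{1,K-2}$ and $w_{1,K-1}$ differ by $\eta\mu u_{1,K-2}$, and both points are among the $K+1$ possible outputs. Therefore

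$$\mathbb E|F'(\tilde x)|^2\ge\frac{\eta^2\mu^4q^{K-2}}{4(K+1)},\qquad q:=(1-\eta\mu)^2+\eta^2\mathbb Ez^2.\tag{C.1}$$

**The entry $1/(L\sqrt K)$.** Without it the step size is a constant $\eta=c\in(0,1]$. Take $\mu=c/4$ and $z=\pm\sqrt{1-\mu^2}$ with equal probabilities. Definition 2 holds and $q=1+c^2/2$, so (C.1) is unbounded as $K\to\infty$.

**Mean-square smoothness.** Take $K=3$, $\mu=1/4$ and the step size $\eta=c/\sqrt3$ of Theorem 3.1(a). For $A\ge1$, let $z=\pm A$ with probability $1/(4A)$ each, and let $z=0$ otherwise. The unsquared condition $\mathbb E|g(x;z)-g(y;z)|\le|x-y|$ holds. But $\mathbb Ez^2=A/2$, so (C.1) is unbounded as $A\to\infty$.
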